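# Learning from Mostly Corrupted Quantum Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

For distribution-free learning of a concept class of VC dimension $d$, with small error $\varepsilon$ and failure probability $\delta$, Arunachalam and de Wolf showed that quantum examples save only a constant factor over classical ones. They asked what happens under malicious noise.

We let each example be replaced, independently with probability $\eta<1$, by an adversarial state. The replacements may be entangled with one another. Put $\kappa=\eta^2/(1-\eta)$. From $(d+\log(1/\delta))\cdot\mathrm{poly}(1/\varepsilon,1/(1-\eta))$ such examples, measured jointly, we produce a list of
$$2^{O(1+\kappa/\varepsilon)}$$
concepts that contains an $\varepsilon$-approximation of the target with probability at least $1-\delta$. The list size does not depend on $d$. With classical examples and $\eta\ge8\varepsilon$ it must be $2^{\Omega(d)}$, however many examples are used.

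We also determine how many uncorrupted examples are needed when corrupted quantum examples are free. In the PAC and agnostic models the answers are, for every class,
$$\Theta\Big(\frac{\min\{d,\kappa/\varepsilon\}+\log(1/\delta)}{\varepsilon}\Big)\quad\text{and}\quad\Theta\Big(\frac{\min\{d,\kappa/\varepsilon^2\}+\log(1/\delta)}{\varepsilon^2}\Big),$$
provided $\kappa\ge16\varepsilon$ and $\kappa\ge128\varepsilon^2$, respectively. All our lower bounds assume $d\ge2$, $\varepsilon\le1/16$ and $\delta\le1/10$. We make no claim about running time.

## 1 Introduction

### 1.1 Sample complexity and untrusted data

#### 1.1.1 The noise-free setting

Let $\mathcal C$ be a class of Boolean functions on $\{0,1\}^n$, of VC dimension $d$. For small $\varepsilon$ and $\delta$, its classical sample complexities in the PAC and agnostic models are
$$\Theta\Big(\frac{d+\log(1/\delta)}{\varepsilon}\Big)\quad\text{and}\quad\Theta\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}\Big).\tag{1}$$
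The upper bounds are due to Hanneke [Han16] and Talagrand [Tal94].

A *quantum example* [BJ99] for a distribution $D$ on labeled points is the state
$$|\psi_D\rangle=\sum_{x,b}\sqrt{D(x,b)}\,|x,b\rangle.$$
Arunachalam and de Wolf [AdW18] proved that (1) also holds for quantum examples. They gave a lower bound under random classification noise as well. Their first open question concerns harsher noise, and malicious noise in particular.

#### 1.1.2 The malicious setting

In Valiant's malicious noise model [Val85], an adversary takes over each call to the example oracle with probability $\eta$. Kearns and Li [KL93] showed that classical PAC learning becomes impossible once $\eta$ exceeds $\varepsilon/(1+\varepsilon)$.

Two weaker goals make sense at higher noise rates, even when most of the data is corrupted [BBV08, CSV17]. The learner may output a *list* that contains a good hypothesis. Alternatively, it may receive some *trusted* examples besides the untrusted ones, and output a single hypothesis.

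For distribution-free classical learning, neither relaxation helps much. When $\eta\ge8\varepsilon$, the list must have size $2^{\Omega(d)}$, and the number of trusted examples must be as large as in (1). In the worst case the untrusted data is worthless. We ask whether these lower bounds also extend to quantum examples.

### 1.2 Our results

We show that they extend only up to a cap on the dimension, and we determine that cap. Our model is Valiant's, with quantum outputs: an honest call returns $|\psi_D\rangle$, and the corrupted calls return an arbitrary joint state. Throughout,
$$\alpha=1-\eta,\qquad\kappa=\eta^2/\alpha.$$
Under the parameter restrictions given in the abstract, we prove the following for every class of VC dimension $d$.

| | Untrusted classical examples | Untrusted quantum examples |
|---|---|---|
| PAC, log of list size | $\Omega(d)$ | $O(\kappa/\varepsilon)$ and $\Omega(\min\{d,\kappa/\varepsilon\})$ |
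| Agnostic, log of list size | $\Omega(d)$ | $O(\kappa/\varepsilon^2)$ and $\Omega(\min\{d,\kappa/\varepsilon^2\})$ |
| PAC, trusted examples | as in (1) | (1) with $\min\{d,\kappa/\varepsilon\}$ in place of $d$ |
| Agnostic, trusted examples | as in (1) | (1) with $\min\{d,\kappa/\varepsilon^2\}$ in place of $d$ |

The lower bounds allow any number of untrusted examples, and allow the trusted examples to be quantum. The upper bounds use classical trusted examples. Their number of untrusted examples is linear in $d$ and independent of $n$.

For instance, fix $\varepsilon=\delta=0.01$ and let 99% of the data be corrupted. Then $O(d)$ untrusted quantum examples and $O(1)$ trusted classical examples suffice for every class. If the untrusted examples are classical, $\Omega(d)$ trusted examples are necessary. By [AdW18], the total of $O(d)$ examples cannot be improved even without noise.

#### 1.2.1 A domination argument

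If a density matrix $\rho$ satisfies $\rho\succeq\alpha|\psi_D\rangle\langle\psi_D|$, then the adversary can make every example look like $\rho$. We apply this to the usual hard distributions on $k$ shattered points. Classically, one distribution dominates all $2^k$ of them, for any $k$. For the coherent states, our dominating matrix has a trace that grows with $k$. In the PAC model this allows $k$ of order $\kappa/\varepsilon$.

#### 1.2.2 A tagging argument

The main work is the matching upper bound. If the examples were independent copies of one mixed state, tomography would confine $|\psi_D\rangle$ to an ellipsoid with a small covering number. However, tomography needs exponentially many copies in $n$, and our examples need not be independent.

We instead use random purification to attach a quantum *tag* to each of the $T$ examples. The honest examples are identical pure states, so they can all be viewed as carrying one unknown tag $y$. We measure all examples and tags. From the outcomes we can estimate, for every tag $w$ and every concept $h$, how often $h$ errs on examples tagged $w$. The list contains the best concept for each $w$ in a small net.

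The estimates require tags of dimension much smaller than $T$. An entangled adversary can prevent this by sending large antisymmetric states. We therefore first remove antisymmetric sets of registers, using a Pretty Good Measurement. This may disturb the honest examples. We prove that its output is nevertheless dominated, up to a factor $e^{o(T)}$, by states in which nearly all honest examples are intact. Our tail bounds absorb that factor.

### 1.3 Related work

Hadiashar, Nayak and Sinha [HNS24] reproved the lower bounds of [AdW18] by information theory. Salmon, Strelchuk and Gur [SSG24] improved the dependence on $\varepsilon$ given the state-preparation unitary and its inverse, and Isogai, Yoshida and Murao [IYM26] showed that the inverse is needed. These bounds all grow with $d$.

Classical malicious noise is studied further in [CDF+99], and Blanc [Bla26] determined the optimal error for randomized hypotheses. Chen, Compton, Kane and Li [CCKL25] obtained accurate lists of dimension-independent size for Gaussian mean estimation. Our results make no assumption on the distribution.

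Suppressing noise through permutation symmetry goes back to Barenco et al. [BBD+97]. Optimal purity amplification [LFI+26] extracts the top eigenvector of $\rho$ from copies of $\rho$. Koczor [Koc21] showed that for small $\eta$ this eigenvector has infidelity $O(\eta^2)$ with the honest state, which is the closest precedent for our $\eta^2$. For $\eta>1/2$, the top eigenvector can be orthogonal to the honest state. Aliakbarpour et al. [ABCL25] study state learning when measurement outcomes are corrupted. We know of no published bounds on list size or trusted sample complexity for VC classes with corrupted quantum examples.

Several of our tools are borrowed:

- Random purification is due to Tang, Wright and Zhandry [TWZ25]; see also [CWZ24], and [GML25] for permutation-invariant inputs.
- The estimator that we apply to the tags is standard in tomography and classical shadows [GKKT20, HKP20].
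- The lower bounds combine the hard distributions of [EHKV89, AdW18], the indistinguishability method of [KL93], and Assouad's argument [Ass83].

### 1.4 Organization

Section 2 contains definitions and tools. Section 3 proves the lower bounds. Section 4 constructs the learner and derives the upper bounds. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notation

We write $\log$ for the base-2 logarithm and $H$ for binary entropy. For Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite (psd). For psd $B$, let $\|v\|_B=\sqrt{v^*Bv}$. All constants hidden in asymptotic notation are absolute.

### 2.2 Learning models

A hypothesis $h$ *errs* on $z=(x,b)$ if $h(x)\ne b$. For a distribution $D$ on $\{0,1\}^{n+1}$, let $\mathrm{err}_D(h)$ be the probability that $h$ errs, and let $\mathrm{opt}_D=\min_{c\in\mathcal C}\mathrm{err}_D(c)$. We call $h$ *good* if $\mathrm{err}_D(h)\le\mathrm{opt}_D+\varepsilon$. The PAC model promises that $\mathrm{opt}_D=0$. The agnostic model allows every $D$.

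Fix a noise rate $\eta\in(0,1)$, known to the learner. An *untrusted quantum sample* of size $T$ consists of $T$ registers, each with state space $\mathcal H=\mathbb C^{2^{n+1}}$. Each register is honest independently with probability $\alpha$, and honest registers hold $|\psi_D\rangle$. The others hold an arbitrary joint state, which may depend on $D$, on the learner and on the set of honest positions. An untrusted classical sample is defined in the same way, with independent draws from $D$ in the honest positions.

An *$(\varepsilon,\delta)$-list learner of size $L$* receives an untrusted sample and outputs at most $L$ hypotheses. For every allowed $D$ and every adversary, one of them must be good with probability at least $1-\delta$.

The *trusted sample complexity* is the least $N$ such that some learner, given $N$ uncorrupted examples and an untrusted sample of any finite size it chooses, outputs a single good hypothesis with the same guarantee.

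### 2.3 Permutation symmetry

We use the following facts from representation theory [FH91]. The irreducible representations $\mathcal S_\lambda$ of the symmetric group $S_m$ are real, and are indexed by Young diagrams $\lambda$ with $m$ boxes. The dimension $f^\lambda$ of $\mathcal S_\lambda$ is $m!$ divided by the product of the hook lengths. The *height* of $\lambda$ is its number of rows.

Schur–Weyl duality states that
$$\mathcal K^{\otimes m}=\bigoplus_{\mathrm{height}(\lambda)\le\dim\mathcal K}V_\lambda^{\mathcal K}\otimes\mathcal S_\lambda,$$
where the $V_\lambda^{\mathcal K}$ are inequivalent irreducible representations of the unitary group of $\mathcal K$. Let $\Pi_\ell$ project onto the summands of height $\ell$. A state *has height $\ell$* if it is supported on the range of $\Pi_\ell$, and "height at most $\ell$" is defined similarly.

An operator is *invariant* if it commutes with all permutations of the registers. It then commutes with their linear combinations, which include the $\Pi_\ell$.

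*Pieri's rules* describe the representations induced from $\mathcal S_\mu\otimes\mathrm{triv}$ and from $\mathcal S_\mu\otimes\mathrm{sgn}$. They contain, once each, the $\mathcal S_\lambda$ obtained from $\mu$ by adding boxes in distinct columns and in distinct rows, respectively. In particular, summing $f^\lambda$ over all ways to add one box to $\mu$ gives $(|\mu|+1)f^\mu$.

### 2.4 Known results and required claims

**Fact 1** (Sauer's lemma and [VC71]). Let $T\ge d\ge1$. On at most $T$ labeled points, $\mathcal C$ has at most $(eT/d)^d$ error patterns. On $g\le T$ independent draws from $D$, every $h\in\mathcal C$ makes $g\cdot\mathrm{err}_D(h)\pm\gamma T$ errors, except with probability at most $4(2eT/d)^de^{-\gamma^2T/8}$.

**Fact 2** (Sudakov's inequality; see [Ver18]). An ellipsoid in $\mathbb C^k$ whose squared semi-axes sum to $S$ is covered by $2^{O(S/t^2)}$ Euclidean balls of radius $t$ with centers in the ellipsoid.

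**Fact 3** (Helstrom). Two equally likely pure states with inner product $F$ can be distinguished with probability at most $\frac12+\frac12\sqrt{1-|F|^2}$. Success probability $1-\delta\ge1/2$ therefore requires $|F|\le2\sqrt\delta$.

The next claim is random purification [TWZ25, GML25]. We prove the form that we need.

**Claim 4.** Let $\mathcal K=\mathbb C^R$. There is a channel $\Lambda_R$ from $\mathcal H^{\otimes m}$ to $(\mathcal H\otimes\mathcal K)^{\otimes m}$ such that, for every unit vector $\Psi$ in the symmetric subspace $\mathrm{Sym}^m(\mathcal H\otimes\mathcal K)$,
$$\Lambda_R\big(\mathrm{Tr}_{\mathcal K^{\otimes m}}\Psi\Psi^*\big)=\int(I\otimes U)^{\otimes m}\,\Psi\Psi^*\,(I\otimes U^*)^{\otimes m}\,dU,$$
where $U$ is Haar distributed. Moreover, every invariant state on $\mathcal H^{\otimes m}$ of height at most $R$ is a mixture of marginals of such vectors $\Psi$.

*Proof.* The space $\mathcal S_\lambda\otimes\mathcal S_\mu$ has nonzero $S_m$-fixed vectors only if $\lambda=\mu$. In that case they are the multiples of a maximally entangled vector $\phi_\lambda$. So the symmetric vectors are exactly the sums $\Psi=\sum_\lambda\Psi_\lambda\otimes\phi_\lambda$ with $\Psi_\lambda\in V_\lambda^{\mathcal H}\otimes V_\lambda^{\mathcal K}$.

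Let $\omega_\lambda$ be the marginal of $\Psi_\lambda$ on $V_\lambda^{\mathcal H}$. The marginal of $\Psi$ is $\bigoplus_\lambda\omega_\lambda\otimes I/f^\lambda$. By Schur's lemma, the integral equals
$$\bigoplus_\lambda\omega_\lambda\otimes\frac{I}{\dim V_\lambda^{\mathcal K}}\otimes\phi_\lambda\phi_\lambda^*.$$
The channel measures $\lambda$, discards $\mathcal S_\lambda$, and appends the last two factors. It acts arbitrarily if $\lambda$ has more than $R$ rows.

Finally, every invariant state has the form $\bigoplus_\lambda\omega_\lambda\otimes I/f^\lambda$. Decomposing each $\omega_\lambda$ into rank-one terms proves the last statement. ∎

The *uniform measurement* on $\mathbb C^R$ has elements $R\,uu^*\,du$, where $du$ is the uniform probability measure on unit vectors. We record the outcome $u$ as the matrix $Y=(R+1)uu^*-I$, whose norm is at most $R$. The following tail bound holds for entangled inputs too.

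**Claim 5.** Let $m\le T$ and $0<\gamma\le1$. Let $W_1,\dots,W_m$ be Hermitian matrices of trace norm at most 1, and let $W=\sum_tW_t$, with $W_t$ acting on register $t$. Suppose a state on $(\mathbb C^R)^{\otimes m}$ is supported on eigenspaces of $W$ with eigenvalues in $[a,b]$. Apply the uniform measurement to each register. Then
$$\sum_t\mathrm{Tr}(W_tY_t)\in[a-\gamma T,\ b+\gamma T],$$
except with probability at most $2e^{-\gamma^2T/240}$.

*Proof.* First consider one register in a pure state $\varphi$. Then $\mathbb E[uu^*]=(I+\varphi\varphi^*)/(R+1)$, so $\mathbb E[Y]=\varphi\varphi^*$. For a unit vector $v$, Hölder's inequality gives
$$\mathbb E\,|v^*u|^{2j}\le R\int|v^*u|^{2j+2}\,du=\frac{(j+1)!}{(R+1)\cdots(R+j)}.$$
Thus $v^*Yv$ has $L^j$-norm at most $j+2\le2j$ for $j\ge2$. By the triangle inequality, so does $\mathrm{Tr}(W_tY)$. For $0\le s\le1/(4e)$ we obtain
$$\mathbb E\,e^{s\,\mathrm{Tr}(W_tY)}\le1+s\,\varphi^*W_t\varphi+\sum_{j\ge2}(2es)^j\le1+s\,\varphi^*W_t\varphi+60s^2.$$
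This holds for every $\varphi$, so
$$0\preceq\int e^{s\,\mathrm{Tr}(W_tY)}R\,uu^*\,du\preceq I+sW_t+60s^2I\preceq e^{60s^2}e^{sW_t}.$$
Tensor products preserve the order on psd matrices. Hence $\mathbb E\exp\big(s\sum_t\mathrm{Tr}(W_tY_t)\big)\le e^{60s^2T+sb}$. Markov's inequality with $s=\gamma/120$ bounds the upper tail. Replacing each $W_t$ by $-W_t$ bounds the lower tail. ∎

## 3 Lower bounds by domination

**Theorem 6.** Let $\mathcal C$ have VC dimension $d\ge2$, and let $0<\varepsilon\le1/16$ and $0<\delta\le1/10$. Set $p=8\varepsilon$ in the PAC model, and $p=1-\sqrt{1-64\varepsilon^2}\in[32\varepsilon^2,64\varepsilon^2]$ in the agnostic model. Define $k$ in the following two cases.

1. If the untrusted examples are quantum and $\kappa\ge2p$, let $k=\min\{d-1,\lfloor\kappa/(2p)\rfloor\}$.
2. If the untrusted examples are classical and $\eta\ge8\varepsilon$, let $k=d-1$.

In either case, every $(\varepsilon,\delta)$-list learner has size at least $2^{k/4}$. The trusted sample complexity is $\Omega((k+\log(1/\delta))/p)$, even if the trusted examples are quantum.

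*Proof.* Let $x_0,\dots,x_k$ be shattered by $\mathcal C$. For $a\in\{0,1\}^k$ and $i\in\{1,\dots,k\}$, define
$$\text{PAC:}\quad D_a(x_0,0)=1-8\varepsilon,\qquad D_a(x_i,a_i)=8\varepsilon/k;$$
$$\text{agnostic:}\quad D_a(x_i,b)=\frac{1+(-1)^{a_i+b}\,8\varepsilon}{2k}.$$
In both models, each $i$ with $h(x_i)\ne a_i$ adds $8\varepsilon/k$ to the excess error of $h$. A good hypothesis therefore disagrees with $a$ in at most $k/8$ positions.

Writing the label qubit in the Hadamard basis gives
$$\psi_{D_a}=w_0+\sum_{i=1}^k(-1)^{a_i}w_i.\tag{2}$$
Here $w_0,\dots,w_k$ are orthogonal and independent of $a$, with $\|w_0\|^2=1-p/2$ and $\|w_i\|^2=p/(2k)$ for $i\ge1$.

**Step 1: the adversary can make the untrusted sample independent of $a$.** In the quantum case, put
$$Z=\sum_{i=0}^k\|w_i\|,\qquad\rho=\frac1Z\sum_{i=0}^k\frac{w_iw_i^*}{\|w_i\|}.$$
Then $\rho$ is a density matrix. By Cauchy–Schwarz, $|v^*\psi_{D_a}|^2\le Z^2\,v^*\rho v$ for all $v$. Also,
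$$Z\le1+\sqrt{pk/2}\le1+\frac{\eta}{2\sqrt\alpha}\le\frac1{\sqrt\alpha},$$
where the last step uses $\sqrt\alpha\le1-\eta/2$. So $(\rho-\alpha\psi_{D_a}\psi_{D_a}^*)/\eta$ is a density matrix. If the adversary puts it in every corrupted register, the sample is $\rho^{\otimes T}$ for every $a$.

In the classical case, the function $\max_aD_a$ has total mass $1+8\varepsilon\le1/\alpha$. Its normalization $P$ satisfies $P\ge\alpha D_a$ for all $a$. The adversary draws from $(P-\alpha D_a)/\eta$, so the sample has law $P^T$.

**Step 2: list size.** Choose $a$ uniformly. The list is independent of $a$, and each hypothesis is good for at most $2^{H(1/8)k}$ strings. Hence
$$L\ge0.9\cdot2^{(1-H(1/8))k}\ge0.9\cdot2^{0.45k}\ge2^{k/4}.$$

**Step 3: trusted examples.** Suppose the learner has $N$ trusted quantum examples. By (2), strings at Hamming distance 1 give states with inner product $1-p/k$. If $N\le k/(8p)$, then $(1-p/k)^{2N}\ge3/4$. Fact 3 then shows that $\Pr[h(x_i)\ne a_i]\ge1/4$ for every $i$. However, a successful learner disagrees with $a$ on an expected fraction of at most $1/8+\delta<1/4$ of the positions. So $N>k/(8p)$.

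Finally, no hypothesis is good for both $a$ and its complement, and their states have inner product $1-p$. Fact 3 gives $(1-p)^N\le2\sqrt\delta$. Since $p\le1/2$ and $\delta\le1/10$, this implies $N=\Omega(\log(1/\delta)/p)$. ∎

**Remark.** It matters that the adversary leaves the honest calls untouched. If every call could instead return the coherent example for the corrupted distribution, then every $D_a$ could be presented as $|\psi_P\rangle$. The classical lower bounds would then apply unchanged.

## 4 An upper bound by tagging the examples

All our upper bounds follow from one theorem.

**Theorem 7.** Let $\mathcal C$ have VC dimension $d\ge1$, let $\eta,\theta,\delta\in(0,1)$, and put $\gamma=\alpha\theta^2/200$. There is a learner that uses an untrusted quantum sample of size
$$T=O\Big(\frac{d\log(1/\gamma)+\log(1/\delta)}{\gamma^2}+\frac1{\gamma^{10}}\Big)$$
and outputs at most $2^{O(1+\kappa/\theta^2)}$ concepts from $\mathcal C$. For every $D$ and every adversary, with probability at least $1-\delta$, some concept $h$ on the list satisfies
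$$\sqrt{\mathrm{err}_D(h)}\le\sqrt{\mathrm{opt}_D}+\theta.\tag{3}$$

We have not optimized the additive term $\gamma^{-10}$. The proof occupies Sections 4.1–4.4. Take $T$ to be a sufficiently large constant times the stated expression, and set
$$r=\lceil T^{2/3}\rceil,\qquad R=r+1,\qquad k=\lceil\eta/\gamma\rceil+1.$$
Then $2\le k\le R$, $\ r\ge1/\gamma$, and $\eta\le k\gamma\le\eta+2\gamma$.

### 4.1 The learner

We begin with the net that will index the list.

**Lemma 8.** Let $B$ be an $R\times R$ psd matrix whose eigenvalues $\beta_1\ge\dots\ge\beta_R$ satisfy $\beta_1\ge\alpha$ and $\beta_1+\dots+\beta_k\le1+6k\gamma$. There is a set $\mathcal N(B)$ of $2^{O(1+\eta^2/\gamma)}$ vectors with the following property. Every unit vector $v$ with $v^*Bv\ge\alpha$, after multiplication by a suitable phase, satisfies $\|v-w\|_B\le4\sqrt\gamma$ for some $w\in\mathcal N(B)$.

*Proof.* Work in the eigenbasis of $B$ and let $\zeta=7k\gamma$. Since $1+6k\gamma-\alpha\le\zeta$, we have
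$$\beta_1-\alpha\le\zeta,\qquad\beta_2+\dots+\beta_k\le\zeta,\qquad\beta_i\le\frac{\zeta}{k-1}\le14\gamma\quad(i>k).$$
Choose the phase so that $v_1\ge0$, and let $\xi=(\sqrt{\beta_i}\,v_i)_{i\le k}$. We show that $\xi$ lies in an ellipsoid, depending only on $B$, whose squared semi-axes sum to at most $20\zeta^2$.

If $\zeta\ge1/4$, take the centered ellipsoid with squared semi-axes $\beta_1,\dots,\beta_k$. Their sum is at most $1+\zeta\le20\zeta^2$.

If $\zeta<1/4$, then $3/4\le\beta_1\le5/4$ and $\beta_2\le1/4$. From
$$\alpha\le v^*Bv\le\beta_1-(\beta_1-\beta_2)(1-v_1^2)$$
we get $1-v_1\le1-v_1^2\le2\zeta$. Thus $|\xi_1-\sqrt{\beta_1}|^2\le5\zeta^2$ and $\sum_{i\ge2}|v_i|^2\le2\zeta$. Take the ellipsoid with center $(\sqrt{\beta_1},0,\dots,0)$ and squared semi-axes $10\zeta^2,4\zeta\beta_2,\dots,4\zeta\beta_k$. Their sum is at most $14\zeta^2$.

By Fact 2, the ellipsoid is covered by $2^{O(\zeta^2/\gamma)}=2^{O(1+\eta^2/\gamma)}$ balls of radius $\sqrt{2\gamma}$. Write each center as $B^{1/2}w$, with $w$ supported on the first $k$ coordinates, and let $\mathcal N(B)$ consist of these $w$. For the center nearest to $\xi$, we have $\|v-w\|_B^2\le2\gamma+14\gamma$. ∎

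For a set $J$ of registers, let $P_J$ project onto the states that are antisymmetric in $J$. Put $A_\ell=\sum_{|J|=\ell}P_J$. Claim 9 below shows that $A_\ell$ is invertible on the states of height $\ell$. On that subspace, the Kraus operators $P_JA_\ell^{-1/2}$ define the Pretty Good Measurement for these projectors.

The learner proceeds as follows.

1. Permute the registers uniformly at random.
2. Measure the height $\ell$ of the remaining registers. If $\ell>r$, measure with the Kraus operators $\{P_JA_\ell^{-1/2}\}_{|J|=\ell}$, discard the registers in $J$, and repeat this step.
3. Apply $\Lambda_R$ to the $m$ remaining registers. Each now has a *tag* in $\mathbb C^R$.
4. Measure each example in the computational basis, obtaining $z_t$. Apply the uniform measurement to its tag, obtaining $Y_t$. Form the matrices
$$M=\frac1T\sum_tY_t,\qquad M_h=\frac1T\sum_{t:\ h\text{ errs on }z_t}Y_t,\qquad B=M+4\gamma I.$$
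5. If $B$ satisfies the assumptions of Lemma 8, output for each $w\in\mathcal N(B)$ a concept $h_w\in\mathcal C$ that minimizes $w^*M_hw$. Otherwise output one arbitrary concept.

Since $\eta^2/\gamma=200\kappa/\theta^2$, the list always has the promised size. Fix $D$ and write $\psi=\psi_D$. We say that the learner *fails* if no concept on its list satisfies (3).

### 4.2 Removing antisymmetric sets

**Claim 9.** On $m\le T$ registers, $A_\ell$ acts as a scalar on each Schur–Weyl summand. For $\ell>r$, this scalar is at least 1 at height $\ell$. At all heights up to $\ell+1$ it is at most
$$\Gamma=T(eT)^{T/r}.$$

*Proof.* The operator $A_\ell$ comes from the center of the group algebra, so it acts on $\mathcal S_\lambda$ as a scalar $a_\ell(\lambda)$. Taking traces, and using Pieri's rule and Frobenius reciprocity, gives
$$a_\ell(\lambda)=\binom m\ell\frac1{f^\lambda}\sum_\mu f^\mu.$$
The sum is over diagrams $\mu$ obtained from $\lambda$ by deleting $\ell$ boxes in distinct rows. It is empty if $\lambda$ has height below $\ell$.

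Let $\lambda^-$ be $\lambda$ without its first column. If $\lambda$ has height $\ell$, the only term is $\mu=\lambda^-$. The hook length formula gives
$$a_\ell(\lambda)=\prod_{i=1}^\ell\frac{\lambda_i+\ell-i}{\ell-i+1}\ge1.$$
The sequence $\lambda_i$ is nonincreasing and $1/(\ell-i+1)$ is increasing. By Chebyshev's sum inequality,
$$\ln a_\ell(\lambda)\le\sum_{i=1}^\ell\frac{\lambda_i}{\ell-i+1}\le\frac m\ell(1+\ln\ell)\le\frac Tr\ln(eT).$$

If $\lambda$ has height $\ell+1$, then each $\mu$ is $\lambda^-$ with one box added. So $\sum_\mu f^\mu\le(m-\ell)f^{\lambda^-}$, which gives $a_\ell(\lambda)\le(\ell+1)\,a_{\ell+1}(\lambda)\le\Gamma$. ∎

For an invariant psd operator $\sigma$, let $[g,\sigma]$ denote the average of $(\psi\psi^*)^{\otimes g}\otimes\sigma$ over all permutations of the registers. If $\mathrm{Tr}\,\sigma=1$, we call it a *planted state*. A planted state is *tame* if it has at most $T$ registers, $\sigma$ has height at most $r$, and
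$$(\alpha-2\gamma)T\le g\le(\alpha+\gamma)T.$$

**Lemma 10.** Suppose Steps 3–5 fail with probability at most $q$ on every tame state. Then the learner fails with probability at most
$$2e^{-2\gamma^2T}+q\,e^{O(T^{2/3}\ln T)}.$$

*Proof.* Let $q_j$ be the supremum of the failure probability of Steps 2–5 over planted states $[g,\sigma]$ that have at most $\min\{T,(j+1)r\}$ registers and satisfy
$$(\alpha-2\gamma)T+j\le g\le(\alpha+\gamma)T.$$
An empty supremum is 0. Measuring the height, with the outcome forgotten, does not change an invariant state. Hence $q_0\le q$. We will prove that
$$q_j\le q+2\Gamma q_{j-1}.\tag{4}$$
We use the fact that the failure probability of the remaining steps is a positive linear functional of the unnormalized state.

Let $\omega=[g,\sigma]$ be a state on $m$ registers allowed in the definition of $q_j$. By linearity, we may assume that $\sigma$ has a definite height $\ell_0$. The vector $\psi^{\otimes g}$ is symmetric. By Pieri's rule, $\omega$ is therefore supported on heights $\ell_0$ and $\ell_0+1$.

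*The loop stops.* This requires $\ell_0\le r$, in which case $\omega$ is tame. The unnormalized state passed to Step 3 is $\sum_{\ell\le r}\Pi_\ell\omega\Pi_\ell\preceq\omega$. These outcomes contribute at most $q$.

*The loop continues with an outcome $\ell>r$.* The operator $A_\ell^{-1/2}\Pi_\ell$ is a psd contraction by Claim 9, and it commutes with $\omega$. Therefore
$$A_\ell^{-1/2}\Pi_\ell\,\omega\,\Pi_\ell A_\ell^{-1/2}\preceq\omega.$$
It follows that the unnormalized state passed to the next round is at most
$$\omega'=\sum_{|J|=\ell}\mathrm{Tr}_J(P_J\omega P_J)=\binom m\ell\,\mathrm{Tr}_{J_0}(P_{J_0}\omega P_{J_0}),\qquad J_0=\{1,\dots,\ell\}.$$
Expand $\omega$ over the possible positions of its $g$ honest registers. The projector $P_{J_0}$ annihilates every term with two or more of them in $J_0$, and it does not touch those outside $J_0$. Since $\omega'$ is also invariant,
$$\omega'=[g,\sigma']+[g-1,\sigma'']$$
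for some invariant psd operators $\sigma'$ and $\sigma''$. Its trace is $\mathrm{Tr}(A_\ell\omega)$. This is at most $\Gamma$ by Claim 9, because $\omega$ has height at most $\ell+1$. Finally, $\omega'$ has $m-\ell\le jr$ registers. So this outcome contributes at most $\Gamma q_{j-1}$.

At most two values of $\ell$ occur, which proves (4). Consequently $q_j\le(2\Gamma+1)^jq$.

Conditioned on the number $g$ of honest registers, Step 1 produces a planted state. By Hoeffding's inequality, $|g-\alpha T|\le\gamma T$ except with probability $2e^{-2\gamma^2T}$. Take $j=\lfloor T/r\rfloor$, which is at most $\gamma T$. The lemma follows because $j\ln(2\Gamma+1)=O(T^{2/3}\ln T)$. ∎

### 4.3 Estimating errors from the tags

**Lemma 11.** Run Steps 3–4 on a tame state $[g,\sigma]$. Except with probability
$$\exp\Big(-\gamma^2T/240+O\big(d\ln(2eT/d)+kR\ln(R/\gamma)\big)\Big),\tag{5}$$
the following hold.

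(a) For all $h\in\mathcal C$, both $M_h\succeq-2\gamma I$ and $M-M_h\succeq-2\gamma I$.

(b) The $k$ largest eigenvalues of $M$ sum to at most $1+2k\gamma$.

(c) There is a unit vector $y$ such that $y^*My\ge\alpha-3\gamma$ and, for all $h\in\mathcal C$,
$$\Big|y^*M_hy-\frac gT\,\mathrm{err}_D(h)\Big|\le2\gamma.$$

*Proof.* **The tagged state.** By linearity and the last statement of Claim 4, we may assume that $\sigma$ is the marginal of a unit vector $\Phi\in\mathrm{Sym}^{m-g}(\mathcal H\otimes\mathbb C^r)$. Let $y\in\mathbb C^R$ be a unit vector orthogonal to $\mathbb C^r$, and put
$$\Psi=\binom mg^{-1/2}\sum_{|G|=g}(\psi\otimes y)^{\otimes G}\otimes\Phi_{G^c}.\tag{6}$$
This vector is symmetric. Its terms have tags in mutually orthogonal subspaces, so it is a unit vector with marginal $[g,\sigma]$.

By Claim 4, Step 3 outputs a mixture of the vectors $(I\otimes U)^{\otimes m}\Psi$. Each of them again has the form (6), with the tags of $\Phi$ orthogonal to $y$. It suffices to treat one such vector, with $y$ fixed.

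**A hypothetical measurement.** Suppose we measured every tag with $\{yy^*,I-yy^*\}$, and every example in the computational basis. We would obtain a set $G$ of $g$ positions with tag $y$, and a sequence $z=(z_1,\dots,z_m)$. By (6), conditioned on $G$, the examples in $G$ would be independent draws from $D$.

Call $G$ *accurate for $z$* if $|G|=g$ and every $h\in\mathcal C$ makes $g\cdot\mathrm{err}_D(h)\pm\gamma T$ errors on $(z_t)_{t\in G}$. Let $Q_z$ project the tags onto the outcomes $G$ that are accurate for $z$. Let $\tau_z$ be the state of the tags when only the examples have been measured, with outcome $z$. The two measurements act on different registers, so Fact 1 gives
$$\mathbb E_z\,\mathrm{Tr}\big((I-Q_z)\tau_z\big)\le4(2eT/d)^de^{-\gamma^2T/8}.\tag{7}$$
For any projector $Q$ and psd $\tau$, we have $\tau\preceq2Q\tau Q+2(I-Q)\tau(I-Q)$. We may therefore fix $z$ and assume that the tags are supported on the range of $Q_z$. The cost is a factor 2 in the failure probability, plus twice the bound in (7).

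**The actual measurement.** We now apply Claim 5 to several choices of $W_1,\dots,W_m$. Let $e_t\in\{0,1\}$ indicate whether $h$ errs on $z_t$. There are at most $(eT/d)^d$ such patterns.

For (c), take $W_t=e_t\,yy^*$. Then $W$ counts the errors of $h$ inside $G$. It commutes with $Q_z$, and its eigenvalues on the range of $Q_z$ lie within $\gamma T$ of $g\cdot\mathrm{err}_D(h)$, for every $h$ with this pattern. Claim 5 gives the estimate for $y^*M_hy$. Taking $W_t=yy^*$ gives $y^*My\ge g/T-\gamma\ge\alpha-3\gamma$.

For (a), fix a $\gamma/(2R)$-net of the unit sphere, of size at most $(1+4R/\gamma)^{2R}$. For each $v$ in the net, take $W_t=e_t\,vv^*$ and also $W_t=(1-e_t)\,vv^*$. In both cases $W\succeq0$, so $v^*M_hv\ge-\gamma$ and $v^*(M-M_h)v\ge-\gamma$. These matrices have norm at most $R$. Passing from the net to all unit vectors therefore loses at most another $\gamma$.

For (b), fix a net of orthonormal $k$-tuples that approximates every such tuple to within $\gamma/(2R)$ in each vector. The usual volume argument gives one of size at most $(1+4R/\gamma)^{2Rk}$. For each tuple in the net, take $W_t=\frac1k\sum_{i\le k}v_iv_i^*$. Then $W\preceq(T/k)I$, so $\sum_iv_i^*Mv_i\le1+k\gamma$. Passing to all orthonormal tuples loses at most another $k\gamma$.

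A union bound over these applications of Claim 5 gives (5). ∎

### 4.4 Proof of Theorem 7

Suppose (a)–(c) hold, and put $E_h=M_h+2\gamma I$. By (a),
$$0\preceq E_h\preceq B\qquad\text{for all }h\in\mathcal C.$$
By (b) and (c), the matrix $B$ satisfies the assumptions of Lemma 8, and $y^*By\ge\alpha$. After adjusting the phase of $y$, there is a $w\in\mathcal N(B)$ with $\|y-w\|_B\le4\sqrt\gamma$.

Let $c\in\mathcal C$ have error $\mathrm{opt}_D$, and let $h=h_w$. This concept minimizes $\|w\|_{E_h}$ over $\mathcal C$. Hence
$$\|y\|_{E_h}\le\|w\|_{E_h}+4\sqrt\gamma\le\|w\|_{E_c}+4\sqrt\gamma\le\|y\|_{E_c}+8\sqrt\gamma.$$
By (c),
$$\frac gT\,\mathrm{err}_D(h)\le\|y\|_{E_h}^2\qquad\text{and}\qquad\|y\|_{E_c}^2\le\frac gT\,\mathrm{opt}_D+4\gamma.$$
Since $g/T\ge\alpha/2$, we conclude that
$$\sqrt{\mathrm{err}_D(h)}\le\sqrt{\mathrm{opt}_D}+10\sqrt{2\gamma/\alpha}=\sqrt{\mathrm{opt}_D}+\theta.$$

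We may thus apply Lemma 10 with $q$ equal to (5). Using $k=O(1/\gamma)$, the learner fails with probability at most
$$\exp\Big(-\gamma^2T/240+O\big(d\ln(2eT/d)+\gamma^{-1}T^{2/3}\ln(T/\gamma)\big)\Big).$$
The first term inside the $O(\cdot)$ is a small fraction of $\gamma^2T$, because $T$ is at least a large multiple of $d\log(1/\gamma)/\gamma^2$. For the second term, $T\ge\gamma^{-10}$ implies that its ratio to $\gamma^2T$ is $O(T^{-1/30}\ln T)$. So, with a sufficiently large constant in the definition of $T$, the failure probability is at most $e^{-\gamma^2T/480}\le\delta$. ∎

### 4.5 Optimal bounds for PAC learning

**Theorem 12.** Let $\mathcal C$ have VC dimension $d\ge2$, and let $\varepsilon\le1/16$, $\delta\le1/10$ and $\kappa\ge16\varepsilon$. In the PAC model with untrusted quantum examples, the least list size lies between $2^{\Omega(\min\{d,\kappa/\varepsilon\})}$ and $2^{O(\kappa/\varepsilon)}$. In particular, it is $2^{\Theta(\kappa/\varepsilon)}$ when $d\ge\kappa/\varepsilon$. The trusted sample complexity is
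$$\Theta\Big(\frac{\min\{d,\kappa/\varepsilon\}+\log(1/\delta)}{\varepsilon}\Big),$$
whether the trusted examples are classical or quantum. The upper bounds use $(d+\log(1/\delta))\cdot\mathrm{poly}(1/\varepsilon,1/\alpha)$ untrusted examples.

*Proof.* Theorem 6 gives the lower bounds. Theorem 7, with $\theta=\sqrt\varepsilon/2$ and failure probability $\delta/2$, gives a list of size $L=2^{O(\kappa/\varepsilon)}$ that contains a concept of error at most $\varepsilon/4$.

Draw $O((\log L+\log(1/\delta))/\varepsilon)$ trusted classical examples. By Chernoff bounds and a union bound, the following holds with probability at least $1-\delta/2$. That concept has empirical error below $\varepsilon/2$, and every listed concept of error above $\varepsilon$ has empirical error above $\varepsilon/2$. The empirical minimizer on the list is then good.

If $d<\kappa/\varepsilon$, we instead ignore the untrusted sample and use the upper bound in (1). ∎

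### 4.6 Optimal bounds for agnostic learning

**Theorem 13.** Let $\mathcal C$ have VC dimension $d\ge2$, and let $\varepsilon\le1/16$, $\delta\le1/10$ and $\kappa\ge128\varepsilon^2$. In the agnostic model with untrusted quantum examples, the least list size lies between $2^{\Omega(\min\{d,\kappa/\varepsilon^2\})}$ and $2^{O(\kappa/\varepsilon^2)}$. The trusted sample complexity is
$$\Theta\Big(\frac{\min\{d,\kappa/\varepsilon^2\}+\log(1/\delta)}{\varepsilon^2}\Big),$$
whether the trusted examples are classical or quantum. The upper bounds use $(d+\log(1/\delta))\cdot\mathrm{poly}(1/\varepsilon,1/\alpha)$ untrusted examples.

*Proof.* The lower bounds again follow from Theorem 6. Apply Theorem 7 with $\theta=\varepsilon/6$ and failure probability $\delta/2$. The list has size $L=2^{O(\kappa/\varepsilon^2)}$ and contains a concept of error at most $\mathrm{opt}_D+3\theta=\mathrm{opt}_D+\varepsilon/2$.

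By Hoeffding's inequality, $O((\log L+\log(1/\delta))/\varepsilon^2)$ trusted classical examples estimate the errors of all listed concepts to within $\varepsilon/4$, with probability at least $1-\delta/2$. The empirical minimizer on the list is then good. If $d<\kappa/\varepsilon^2$, we use the upper bound in (1) instead. ∎

## 5 Conclusion

For $\eta\ge8\varepsilon$, the lower bounds of Arunachalam and de Wolf survive an unlimited supply of maliciously corrupted classical examples. With corrupted quantum examples, in the parameter ranges of Theorems 12 and 13, they survive up to dimension $\Theta(\kappa/\varepsilon)$ in the PAC model and $\Theta(\kappa/\varepsilon^2)$ in the agnostic model. Beyond that point, a larger VC dimension increases only the number of untrusted examples that are needed.

Several questions remain open.

- What is the optimal dependence of the untrusted sample size on $\varepsilon$ and $\eta$? Our bound is linear in $d$, but we do not claim that it is optimal in these parameters.
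- Can a learner that measures one example at a time achieve a list size independent of $d$, with a sample size independent of $n$?
- For which natural classes can such a list be found in polynomial time, for fixed $\varepsilon$ and $\eta$?
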